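# How many eigenpairs can two diffusions share?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which eigenpairs a spectral fit of a diffusion tensor needs. For every smooth uniformly elliptic reversible reflected diffusion on a bounded smooth domain in dimension $d\ge2$, any $C_*n^{1-1/d}$ of the first $n$ eigenpairs determine the tensor and the invariant density. The constant depends on the diffusion. No genericity is assumed, and the exponent is attained on the ball. A fixed-lag spectral estimator therefore stays consistent in $L^2$ when restricted to sparse sets of modes, such as those of prime index. Its locally uniform consistency survives the deletion of a multiple of $n^{1/d}$ modes, with an explicit geometric constant that is sharp for the exact spectral equations. For analytic coefficients in the plane, the answer depends on topology. On an analytic domain with at least two holes, distinct analytic tensors with the same analytic density share at most five independent nonconstant eigenpairs. With fewer holes they can share infinitely many.

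## 1 Problem, model and contribution

The note [1] answers a question of Reiß [2] by fitting a diffusion tensor to all positive empirical eigenpairs of the transition operator. Its key step is that the first and second derivatives of the eigenfunctions span all possible values at each interior point. That step uses completeness of the eigenbasis, so it says nothing once modes are left out. We ask how many modes suffice when one has no control over which are kept.

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded connected smooth domain. Let $S=S^T$ and $\mu$ be smooth on $\overline D$, with
$$
0<\ell I\le S\le\Lambda I,\qquad \mu>0,\qquad \int_D\mu\,dx=1. \tag{1}
$$
The generator and its boundary condition are
$$
Lu=\mu^{-1}\operatorname{div}(S\nabla u),\qquad \mathbf n\cdot S\nabla u=0\ \text{ on }\partial D. \tag{2}
$$
An *eigenbasis* is a real orthonormal basis of $L^2(\mu)$ with $-Lu_k=\omega_k^2u_k$ and $0=\omega_0<\omega_1\le\cdots$. Two diffusions *share* an eigenpair if the same function satisfies both eigenvalue equations, with the same eigenvalue, and both boundary conditions.

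We show that distinct diffusions share $O(n^{1-1/d})$ of their first $n$ eigenpairs, and we find the corresponding threshold for deleting modes without losing rank at any interior point. Both thresholds give consistency theorems for the estimator of [1]. We then show that, on an analytic planar domain with at least two holes and a given analytic density, any six independent nonconstant eigenpairs identify an analytic tensor among analytic tensors. We claim no convergence rate and do not claim that six is optimal.

**Established foundations and priority scope.** In one dimension, the density and a single eigenpair suffice [3]. Nickl [4] and Alberti–Barnes–Jambhale–Nickl [5] treat scalar diffusivities in higher dimensions. Bal–Uhlmann [6] recover tensors from finitely many solutions whose boundary data are chosen to satisfy a rank condition. Here the solutions cannot be chosen. Isozaki [7] and Feizmohammadi–Krupchyk [8] recover potentials from incomplete spectral data. Their problem is different, since the potential is also sought where the eigenfunctions are unobserved. We know of no earlier form of Theorems 1–4.

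Several ideas are borrowed. Lemma 5 is the vanishing estimate of Donnelly–Fefferman [9] and Jerison–Lebeau [10], adapted to (2). Counting Taylor coefficients follows Cheng's multiplicity bounds [12], and the reduction of Wronskians to monomials appears in Bostan–Dumas [13]. Deriving a density of frequencies from finite propagation speed is a classical device. The index argument in Section 5 adapts Kolokoltsov's holomorphic-differential approach [17] to Kozlov's obstruction to integrable geodesic flows [16]. Our work there is to extract an invariant polynomial, and its boundary behavior, from finitely many shared eigenpairs.

## 2 The restricted estimator and main results

Following [1], put
$$
Ju=\big((\partial_{ii}u)_i,(2\partial_{il}u)_{i<l},(\partial_iu)_i\big)^T,\qquad
\theta=\big((S_{ii})_i,(S_{il})_{i<l},((\operatorname{div}S)_i)_i\big)^T,
$$
so that $(Ju)^T\theta=\operatorname{div}(S\nabla u)$. For a lag $\Delta>0$ and a set $\mathcal I$ of positive integers, let $\kappa_k=e^{-\Delta\omega_k^2}$ and
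$$
A_{\mathcal I}(x)=\sum_{k\in\mathcal I}\kappa_k^4\,Ju_k(x)Ju_k(x)^T .
$$

**Theorem 1 (Retained modes).** *Under (1)–(2) there is $C_1=C_1(D,S,\mu)$ with the following property. Take any eigenbasis, any $n,r\ge1$, and any $\mathcal I\subset\{1,\dots,n\}$ with*
$$
|\mathcal I|>C_1\,r\,n^{1-1/d}. \tag{3}
$$
*For $x$ outside a closed null set, the vectors $(\partial^\beta u_k(x))_{|\beta|\le r}$, $k\in\mathcal I$, span the space of all $r$-jets. In particular:*

*(a) If (3) holds with $r=2$, then $A_{\mathcal I}>0$ almost everywhere, and no other smooth diffusion of the form (1)–(2) shares these eigenpairs.*

*(b) If (3) holds with $r=3$, then any such generator having these eigenfunctions, with arbitrary eigenvalues, commutes with $L$ as a differential operator.*

Distances and volumes below refer to the metric $\mathfrak g=\mu S^{-1}$ on $\overline D$. Let $b_d$ be the volume of the Euclidean unit ball, and set
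$$
R=\min_x\max_y\operatorname{dist}(x,y),\qquad
\delta_*=\frac{2R}{(b_d\operatorname{vol}_{\mathfrak g}D)^{1/d}} .
$$

**Theorem 2 (Deleted modes).** *Under (1)–(2), suppose that*
$$
\liminf_{n\to\infty}\ n^{-1/d}\,\big|\{1,\dots,n\}\setminus\mathcal I\big|<\delta_* . \tag{4}
$$
*Then $A_{\mathcal I}(x)>0$ for every eigenbasis and every $x\in D$.*

Section 6 shows that the exponent in (3) and the constant in (4) cannot be improved in general.

**Theorem 3 (Planar rigidity).** *Let $d=2$, and let $\partial D$ be real analytic with at least three components. Let $\mu$, $S$ and $S'$ be positive and real analytic on $\overline D$. If $(S,\mu)$ and $(S',\mu)$ share six linearly independent nonconstant eigenpairs, then $S=S'$.*

For the statistical statement, suppose that the stationary diffusion is observed exactly at lag $\Delta$, and that $D,\Delta$, the bounds $\ell,\Lambda$ and positive bounds for $\mu$ are known. From the first $2^j+1$ positions, [1] constructs a density $\mu_j$ and a self-adjoint finite-rank operator $T_j$ on $L^2(dx)$. Put
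$$
T=\mu^{1/2}e^{\Delta L}\mu^{-1/2},\qquad W_j=\mu_j^{-1/2}T_j,\qquad W=\mu^{-1/2}T .
$$
By [1, Lemma 3 and (18)], there is an event of probability one on which
$$
\|\mu_j-\mu\|_{C^2(\overline D)}+\|T_j-T\|+\|W_j-W\|_{L^2\to C^2(E)}\longrightarrow0 \tag{5}
$$
for every compact $E\subset D$. Nothing else about the construction is needed.

List the positive eigenvalues of $T_j$ as $\kappa_{j0}\ge\kappa_{j1}\ge\cdots$, with any real orthonormal eigenvectors $\phi_{jk}$. Set $u_{jk}=\phi_{jk}/\sqrt{\mu_j}$ and $\nu_{jk}=\Delta^{-1}\log\kappa_{jk}$. Given positive $\lambda_j\to0$, restrict the fit of [1] to $\mathcal I$:
$$
\widehat\theta_j(x)=\arg\min_z\Big\{\sum_{k\in\mathcal I,\ \kappa_{jk}>0}\kappa_{jk}^4\big[Ju_{jk}(x)^Tz-\nu_{jk}\mu_j(x)u_{jk}(x)\big]^2+\lambda_j|z|^2\Big\}. \tag{6}
$$
Let $\widehat S_j^{\,c}$ be the Frobenius projection of its tensor part onto the matrix interval in (1).

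**Theorem 4 (Consistency with missing modes).** *On the event (5), the following hold for all choices of empirical eigenvectors.*

*(a) If $\sup_n n^{1/d-1}|\mathcal I\cap[1,n]|=\infty$, then $\widehat\theta_j\to\theta$ in measure and $\widehat S_j^{\,c}\to S$ in $L^2(D)$.*

*(b) If (4) holds, then $\widehat\theta_j\to\theta$ locally uniformly in $D$.*

The hypothesis in (a) involves no unknown quantity. The primes satisfy it in every dimension.

## 3 Jet excitation from an arbitrary large family

**Lemma 5 (Vanishing order).** *There is $C_0=C_0(D,S,\mu)$ such that, for every eigenbasis and $n\ge1$, each nonzero $u\in\operatorname{span}(u_0,\dots,u_n)$ vanishes to order at most $C_0n^{1/d}$ at every point of $\overline D$.*

*Proof.* Double $\overline D$ across its boundary using normal coordinates for $\mathfrak g$. On the resulting closed manifold $\widehat D$, the reflected metric and density are Lipschitz. The even extensions of the $u_k$ are weak eigenfunctions. For $u=\sum c_ku_k$ with $\sum c_k^2=1$, put
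$$
U(x,t)=\sum_k c_k\cosh(\omega_kt)u_k(x).
$$
Then $(\partial_t^2+L)U=0$. The $L^2$ norm of $U$ is at least $1$ on $\widehat D\times(-1,1)$ and at most $Ce^{2\omega_n}$ on $\widehat D\times(-2,2)$.

We use two standard consequences of frequency monotonicity for elliptic equations with Lipschitz coefficients [11]. There are $r_0\le1/8$, $C$ and $\vartheta\in(0,1)$, independent of the solution, such that the $L^2$ norms on concentric balls satisfy
$$
\|U\|_{2r_0}\le C\|U\|_{r_0}^{\vartheta}\|U\|_{4r_0}^{1-\vartheta},
$$
and the vanishing order at the center is at most $C+C\log(\|U\|_{4r_0}/\|U\|_{r_0})$.

Apply the first estimate along chains of boundedly many balls. It gives $\|U\|_{r_0}\ge e^{-C(1+\omega_n)}$ at every center $(x,0)$. The second estimate then bounds the vanishing order of $U$ there by $C(1+\omega_n)$.

If $u$ vanishes to order $m$ at $x$, then $\partial_t^{2i}U(\cdot,0)=(-L)^iu$ vanishes to order at least $m-2i$. The odd $t$-derivatives are zero. Hence $U$ vanishes to order $m$ at $(x,0)$. Weyl's law,
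$$
\omega_n\sim2\pi\big(n/(b_d\operatorname{vol}_{\mathfrak g}D)\big)^{1/d}, \tag{7}
$$
finishes the proof. ∎

*Proof of Theorem 1.* Put $N=\lfloor C_0n^{1/d}\rfloor$, $C_1=(C_0+1)^{d-1}$ and $V=\operatorname{span}\{u_k:k\in\mathcal I\}$. Fix $x\in\overline D$, and let $y$ be Euclidean coordinates centered at $x$. Order the monomials $y^\alpha$ first by degree and then lexicographically.

Let $\mathcal E$ be the set of exponents that occur as the least monomial in the Taylor series of a nonzero element of $V$. Lemma 5 and Gaussian elimination give
$$
\mathcal E\subset\{0,\dots,N\}^d,\qquad |\mathcal E|=\dim V>r(N+1)^{d-1}.
$$
By the Schwartz–Zippel lemma [14], a nonzero polynomial of degree at most $r$ has at most $r(N+1)^{d-1}$ zeros in this grid. So no such polynomial vanishes on $\mathcal E$.

We have $y^\beta\partial^\beta y^\alpha=(\alpha)_\beta\,y^\alpha$, where $(\alpha)_\beta$ is a product of falling factorials. For $|\beta|\le r$, these $K=\binom{d+r}{d}$ functions of $\alpha$ form a basis of the polynomials of degree at most $r$. Hence there are $\alpha_1,\dots,\alpha_K\in\mathcal E$ with $\det((\alpha_i)_\beta)\ne0$.

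Choose $w_i\in V$ with least Taylor term $y^{\alpha_i}$. The monomial order respects multiplication, so the coefficient of $y^{\alpha_1+\dots+\alpha_K}$ in $\det(y^\beta\partial^\beta w_i)$ is $\det((\alpha_i)_\beta)$. Thus the Wronskian $\det(\partial^\beta w_i)$ vanishes to order at most $KN$ at $x$.

This Wronskian is a constant linear combination of the maximal minors of $(\partial^\beta u_k)_{|\beta|\le r,\,k\in\mathcal I}$. The sum of the squares of these minors therefore has no zero of infinite order. Each of its zeros is a regular zero of one of its derivatives. Its zero set consequently lies in countably many smooth hypersurfaces, which proves the spanning assertion.

It follows that a differential operator of order at most $r$, with continuous coefficients, vanishes identically if it annihilates $V$.

In (a), apply this to $L'-L$, where $L'$ is the generator of $(S',\mu')$. Equality of the second-order coefficients gives $S'=\rho S$ with $\rho=\mu'/\mu$. Equality of the first-order coefficients then gives $S\nabla\rho=0$, and normalization forces $\rho=1$. In (b), apply it to $[L,L']$, which has order at most three. ∎

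## 4 Deleted modes and consistency

We use a theorem of Eremenko and Novikov [15]. If a nonzero real $f\in L^1(\mathbb R)$ satisfies $\int e^{it\omega}f(\omega)\,d\omega=0$ for $|t|<a$, then its number of sign changes in $(0,\omega]$ is at least $(a/\pi-o(1))\omega$ as $\omega\to\infty$.

*Proof of Theorem 2.* Fix $x\in D$ and $\xi\ne0$, and put $c_k=\xi^TJu_k(x)$. These numbers grow at most polynomially and are not all zero [1, (16) and Proposition 4]. We show that some $c_k$ with $k\in\mathcal I$ is nonzero.

Fix $a<R$. The open set $O=\{y\in D:\operatorname{dist}(x,y)>a\}$ is nonempty. For some frequency $\omega$, the eigenfunction $\sum_{\omega_k=\omega}c_ku_k$ is nonzero. By Lemma 5 it does not vanish on $O$. Choose a real $\varphi\in C_c^\infty(O)$ that is not orthogonal to it. Then
$$
\sigma=\tfrac12\sum_kc_k\langle\varphi,u_k\rangle(\delta_{\omega_k}+\delta_{-\omega_k})
$$
is a nonzero real measure with rapidly decreasing masses. Its Fourier transform is
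$$
\xi^TJ\big[\cos(t\sqrt{-L})\varphi\big](x),
$$
which vanishes for $|t|<a$ by finite propagation speed.

In particular, $\sigma$ has total mass zero. The step function $f(\omega)=\sigma((-\infty,\omega])$ is therefore integrable, nonzero, and has the same spectral gap. Between successive points where $f$ has opposite signs lies an atom of $\sigma$. Apply the quoted theorem, use (7), and let $a\uparrow R$. This gives
$$
\liminf_{n\to\infty} n^{-1/d}\,|\{1\le k\le n:c_k\ne0\}|\ge\delta_* .
$$
By (4), these indices cannot all lie outside $\mathcal I$. Hence $\xi^TA_{\mathcal I}(x)\xi>0$. ∎

*Proof of Theorem 4.* Let $\varepsilon_j(x)$ be the weighted residual sum in (6), evaluated at $z=\theta(x)$ and taken over all positive modes. It is the squared norm of the functional
$$
\phi\longmapsto\theta(x)^TJ\big[W_jf_1(T_j)\phi\big](x)-\Delta^{-1}\mu_j(x)\big[W_jf_2(T_j)\phi\big](x).
$$
Here $f_1(t)=t$ and $f_2(t)=t\log t$ for $t>0$, and both vanish for $t\le0$. These functions are continuous. By (5), the functional converges in norm, locally uniformly in $x$, to its population version. That version vanishes on every $\sqrt\mu\,u_k$. Thus $\varepsilon_j\to0$ locally uniformly.

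Let $A_{j,\mathcal I}$ be the empirical version of $A_{\mathcal I}$. Comparing the objective in (6) at $\widehat\theta_j$ and at $\theta$ yields
$$
(\widehat\theta_j-\theta)^TA_{j,\mathcal I}(\widehat\theta_j-\theta)\le4\big(\varepsilon_j+\lambda_j|\theta|^2\big). \tag{8}
$$

For fixed $k$, the min–max principle gives $\kappa_{jk}\to\kappa_k>0$. The vectors $\phi_{jk}=T_j\phi_{jk}/\kappa_{jk}$ are then precompact, and $u_{jk}=W_j\phi_{jk}/\kappa_{jk}$. So every subsequence has a further subsequence along which $u_{jk}\to u_k$ in $C^2_{\rm loc}(D)$ for all $k$, for some eigenbasis $(u_k)$.

In case (a), choose $n$ such that $\mathcal I\cap[1,n]$ satisfies (3) with $r=2$. By Theorem 1, the least eigenvalue of $A_{j,\mathcal I}(x)$ has a positive lower limit along this subsequence for almost every $x$. Then (8) gives convergence almost everywhere. Dominated convergence applies to the clipped tensor.

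In case (b), Theorem 2 and compactness show that a finite part of $A_{\mathcal I}$ is uniformly positive on any given compact $E\subset D$. Then (8) gives uniform convergence on $E$.

In both cases the first subsequence was arbitrary, so the full sequence converges. ∎

## 5 Planar rigidity

Suppose that $H=S'-S$ is not identically zero, and put $M=\mu^{-1}\operatorname{div}(H\nabla\,\cdot)$. Let $V$ be the span of the constants and the six shared eigenfunctions. Then
$$
\dim V=7,\qquad LV\subset V,\qquad MV=0, \tag{9}
$$
and $\mathbf n\cdot S\nabla u=\mathbf n\cdot H\nabla u=0$ on $\partial D$ for $u\in V$. We shall deduce that the Euler characteristic $\chi(D)$ is nonnegative.

At a point of $\overline D$, in local coordinates, let $V^0$ be the span of the lowest nonzero homogeneous Taylor terms of elements of $V$. It is a graded space, and $\dim V^0=7$ by Lemma 5. Give $y^\alpha\partial^\beta$ the weight $|\alpha|-|\beta|$. If an operator annihilates $V$, then its part of lowest weight annihilates $V^0$. In particular, its principal part with frozen coefficients does so.

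Let $\mathcal K$ be the fraction field of the real analytic functions on $\overline D$. Put
$$
p=\xi^TS\xi/\mu,\qquad h=\xi^TH\xi/\mu,\qquad
\dot F=\partial_\xi p\cdot\partial_xF-\partial_xp\cdot\partial_\xi F .
$$
The dot is differentiation along the geodesic flow. Divisibility refers to $\mathcal K[\xi_1,\xi_2]$.

**Lemma 6 (An invariant factor).** *There is a form $G$ of degree $e\in\{1,2\}$ with $G\mid h$ and $G\mid\dot G$. It can be chosen so that, if $e=1$, then either $\det H\equiv0$ or $h\nmid\dot h$.*

*Proof.* By (9), the operators $M$, $[L,M]$ and $[L,[L,M]]$ annihilate $V$. Their symbols of orders two, three and four are $h$, $\dot h$ and $\ddot h$.

Suppose these forms have no common factor. Then $h\nmid\dot h$, because $h\mid\dot h$ implies $h\mid\ddot h$. The ideal they generate therefore has codimensions $1,2,2,1$ in degrees $0,1,2,3$.

It also contains every quartic. If $h$ and $\dot h$ are coprime, their quartic multiples span a space of dimension $3+2=5$. Otherwise these multiples span all quartics divisible by the common linear factor, and $\ddot h$ supplies the missing dimension.

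These rank conditions persist when the coefficients are evaluated at a generic point. There the three constant-coefficient operators have at most $1+2+2+1=6$ independent common polynomial solutions. This contradicts $\dim V^0=7$. Hence a common factor exists.

If $\det H\equiv0$, write $h=fG^2$ with $G$ linear. Then $G\mid\ddot h$, while $\ddot h\equiv2f\dot G^2$ modulo $G$. So $G\mid\dot G$.

Otherwise $h$ is squarefree. Take $G=\gcd(h,\dot h)$ and write $h=GG_1$. Since $G$ divides $\dot GG_1$ and is coprime to $G_1$, it divides $\dot G$. ∎

Near a boundary component $\Gamma$, use analytic normal coordinates $(t,s)$, where $t$ is the distance to $\Gamma$ and $s$ is arclength on $\Gamma$. On $\Gamma$, the principal part of $L$ is $L^0=\partial_t^2+\partial_s^2$, and the boundary condition is $u_t=0$. The equation $Mu=0$ takes the form
$$
\partial_t\big[t^k(au_t+bu_s)\big]+\partial_s\big[t^k(bu_t+cu_s)\big]=0 . \tag{10}
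$$
Here $k\ge0$ is chosen so that the analytic functions $a,b,c$ do not all vanish identically on $\Gamma$. The symbol $h$ is proportional to $a\xi_t^2+2b\xi_t\xi_s+c\xi_s^2$.

**Lemma 7 (Boundary behavior).** *On each component $\Gamma$, one of the following holds identically:*

*(i) $a=0$ and $b$ is a nonzero constant;*

*(ii) $b=0$, and also $ac=0$ if $h\nmid\dot h$.*

*Proof.* First, $bu_s=0$ on $\Gamma$ for all $u\in V$. For $k=0$ this follows from the two boundary conditions. For $k>0$ it follows from the coefficient of $t^{k-1}$ in (10).

Suppose $b\not\equiv0$ on $\Gamma$. Then every $u\in V$ is constant on $\Gamma$. For $u\ne0$, write $u=t^i\varphi(s)+O(t^{i+1})$ with $\varphi\not\equiv0$. If $i$ were odd, then $\partial_tL^{(i-1)/2}u=i!\,\varphi$ on $\Gamma$, contrary to the boundary condition. So $i$ is even, and $i!\,\varphi=L^{i/2}u|_\Gamma$ is constant. Since the leading coefficients are constants, elimination shows that seven distinct exponents $i$ occur.

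Insert $u=t^i+O(t^{i+1})$, with $i\ge2$, into (10). The coefficient of $t^{k+i-2}$ gives $a=0$ on $\Gamma$. The coefficient of $t^{k+i-1}$ then gives
$$
(k+i)\,a_t+b_s=0\quad\text{on }\Gamma .
$$
Two different values of $i$ force $b_s=0$. This is (i).

Now suppose that $b\equiv0$ and $ac\not\equiv0$ on $\Gamma$, and that $h\nmid\dot h$. We derive a contradiction. Center the coordinates at a point of $\Gamma$ where $ac\ne0$, and freeze $a,c$ there.

The space $V^0$ is invariant under $L^0$, and its elements $P$ satisfy $P_t=0$ at $t=0$. Applying powers of $L^0$ to the lowest odd power of $t$ shows that every $P\in V^0$ is even in $t$. By (10),
$$
a\big(P_{tt}+kt^{-1}P_t\big)+cP_{ss}=0 . \tag{11}
$$

If $k>0$, apply (11) to both $P$ and $L^0P$. This gives $[\partial_t^2,t^{-1}\partial_t]P=0$. The commutator sends $t^i$ to $-2i(i-2)t^{i-4}$, so $P=P_0(s)+t^2P_2(s)$. Equation (11) now reads
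$$
P_2''=0,\qquad cP_0''=-2(k+1)aP_2 .
$$
Hence $\dim V^0\le4$, a contradiction.

If $k=0$, choose $\beta\in\mathbb C\setminus\{0\}$ with $\beta^2=-c/a$. In degree $i$, the even homogeneous solutions of (11) are the multiples of
$$
P_i=\cosh(\beta t\partial_s)\,s^i .
$$
Since $\dim V^0=7$, some $P_i$ with $i\ge6$ lies in $V^0$.

The coefficient of $\partial_t^2$ in $M$ is nonzero near the base point. We can therefore divide, writing $[L,M]=QM+N$. Here $Q$ has order at most one, while $N$ has order at most three and contains $\partial_t$ at most to the first power. The operator $N$ annihilates $V$, and it is nonzero because $h\nmid\dot h$.

We may have chosen the base point generically on $\Gamma$, so that the lowest Taylor term of each nonzero coefficient of $N$ is a multiple of a power of $t$. The part of $N$ of lowest weight $m$ is then
$$
N^0=t^m\big[q_1(t\partial_s)+q_2(t\partial_s)\,t\partial_t\big],\qquad \deg q_1\le3,\quad\deg q_2\le2,
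$$
where the polynomials $q_1,q_2$ are not both zero. We have
$$
0=N^0P_i=t^mF(t\partial_s)s^i,\qquad F(y)=q_1(y)\cosh\beta y+\beta y\,q_2(y)\sinh\beta y .
$$
As $i\ge6$, this implies $F(y)=O(y^7)$, and in particular $q_1(0)=0$. So $F(y)/y$ is annihilated by $(\partial_y^2-\beta^2)^3$ and is $O(y^6)$. It must vanish identically. Hence $q_1=q_2=0$, a contradiction. This proves (ii). ∎

*Proof of Theorem 3.* Take $G$ from Lemma 6 and clear its denominators. By Koebe's uniformization theorem for planar surfaces, $\mathfrak g$ has a global analytic isothermal coordinate $z$ near $\overline D$. Let $\zeta$ be the symbol of $\partial_z$, so that $p$ is a positive multiple of $\zeta\bar\zeta$. Let $\psi$ be the coefficient of $\zeta^e$ in $G$.

Suppose first that $\psi\equiv0$. Since $G$ is real, it is then proportional to $p$, and $H=fS$ for a nonzero analytic function $f$. For $u\in V$, the Lipschitz field $|f|S\nabla u$ has zero boundary flux and zero divergence almost everywhere. Testing with $u$ gives $\int|f|\,\nabla u^TS\nabla u=0$. Every $u\in V$ is therefore constant, a contradiction. So $\psi\not\equiv0$.

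We compute the total winding number of $w=\psi/\bar\psi$ along $\partial D$ in two ways.

At $z_0\in\overline D$, the ring of real analytic germs is a unique factorization domain. Write $G=fG_0$, where the coefficients of $G_0$ have no common factor in this ring. The form $G_0$ divides $\dot G_0$ over the fraction field. By Gauss's lemma, the quotient has analytic coefficients.

Set $\bar\zeta=0$ in this identity. There the dot reduces to a positive multiple of $\zeta\partial_{\bar z}$. The coefficient $\psi_0$ of $\zeta^e$ in $G_0$ therefore satisfies
$$
\partial_{\bar z}\psi_0=\eta\,\psi_0
$$
with $\eta$ smooth. If $\partial_{\bar z}\eta_1=\eta$ locally, then $e^{-\eta_1}\psi_0$ is holomorphic. Thus $\psi_0$ is $(z-z_0)^m$ times a smooth nonvanishing function, for some $m\ge0$. Since $f$ is real, near $z_0$ the function $w$ is a smooth unimodular multiple of
$$
\Big(\frac{z-z_0}{\bar z-\bar z_0}\Big)^{m}. \tag{12}
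$$

Only finitely many points of $\overline D$ have $m>0$. The factor (12) extends continuously along $\partial D$. Its total winding number is $2m$ if $z_0\in D$ and $m$ if $z_0\in\partial D$. After dividing $w$ by all these factors, we obtain a smooth unimodular function on $\overline D$, whose total winding number is zero. Consequently
$$
\operatorname{wind}_{\partial D}w\ge0. \tag{13}
$$

For the second computation, fix a component $\Gamma$, and let $\tau$ be its unit tangent in the $z$-plane. Divide $G$ by the highest possible power of $t$ and restrict it to $\Gamma$. The resulting form $G_\Gamma(\xi_t,\xi_s)$ divides $a\xi_t^2+2b\xi_t\xi_s+c\xi_s^2$.

Wherever $G_\Gamma\ne0$, the divided form can serve as $G_0$ above. Hence $G_\Gamma(\mathrm i,1)\neq0$ except at finitely many points. The $\zeta$-coefficients of $\xi_t$ and $\xi_s$ are the same positive multiple of $\mathrm i\tau$ and $\tau$, respectively. So
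$$
w=\tau^{2e}\,G_\Gamma(\mathrm i,1)\big/\overline{G_\Gamma(\mathrm i,1)}\quad\text{on }\Gamma. \tag{14}
$$

Lemmas 6 and 7 determine $G_\Gamma(\mathrm i,1)$ up to a real factor.

- In case (i), the boundary form is $\xi_s(2b\xi_t+c\xi_s)$. The value is $1$ or $c+2\mathrm ib$, with $b$ a nonzero constant.
- In case (ii) with $e=2$, the value is real.
- In case (ii) with $e=1$, we have $ac=0$, either by Lemma 7 or because $\det H\equiv0$. The value is $1$ or $\mathrm i$.

By analyticity, a single alternative holds along all of $\Gamma$. Each listed function stays in an open half-plane bounded by a line through zero. The quotient in (14) therefore has winding number zero.

The total winding number of $\tau$ is $\chi(D)$. So (13) and (14) give $2e\,\chi(D)\ge0$. But $\chi(D)$ is two minus the number of boundary components, which is negative. This contradiction proves $H=0$. ∎

## 6 Sharpness and verification

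**The exponent in Theorem 1.** On the unit ball take $\mu$ constant and $S=\mu I$. Put
$$
v=(-x_2,x_1,0,\dots,0),\qquad S'=\mu(I+\epsilon vv^T),\qquad \epsilon>0.
$$
Every eigenpair with $v\cdot\nabla u=0$ is shared. For large $\omega$ there are at least a constant times $\omega^{d-1}$ disjointly supported bump functions of $(\sqrt{x_1^2+x_2^2},x_3,\dots,x_d)$ with Rayleigh quotient below $\omega^2$. By the min–max principle and (7), a suitable eigenbasis has at least a constant times $n^{1-1/d}$ shared members among its first $n$.

**The constant in Theorem 2.** For the same $S$, take the eigenbasis given by separation of variables and delete the nonconstant radial modes. Their frequencies are the positive zeros of the Bessel function $J_{d/2}$, which have density $1/\pi$. Since $R=1$, the limit in (4) equals $\delta_*$. Every retained eigenfunction vanishes at the center, and so does its Laplacian. Thus $A_{\mathcal I}(0)$ is singular. With exact eigenpairs, the fit (6) returns zero there for every ridge parameter.

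**The topology in Theorem 3.** An analytic planar domain with one or two boundary components has a conformal map $\Phi$, analytic up to the boundary, onto a disc or a circular annulus. Take $S=I$ and $\mu$ proportional to $|\Phi'|^2$, and let $v$ be the pullback of the rotation field. Then $S$ and $I+\epsilon vv^T$ share the pullbacks of all radial modes. Their number among the first $n$ is of order $n^{1/2}$.

**Regularity in Theorem 1.** For $d\ge3$, Filonov [18] constructs a continuous positive definite $S_0$ and a nonzero compactly supported solution of $-\operatorname{div}(S_0\nabla u)=\gamma u$ with $\gamma>0$. Inside a small ball in $D$, pack disjoint cubes with sides $r_i\asymp(i\log^2(i+1))^{-1/d}$. This is possible because $\sum r_i^d<\infty$. Put a rescaled copy of the example in each cube, set $S=I$ elsewhere, and take $\mu$ constant.

The copies of $u$ are orthogonal weak eigenfunctions, with frequencies of order $1/r_i$. They are unaffected by any change of $S$ outside the small ball. Since $\omega_n\asymp n^{1/d}$ still holds, distinct bounded measurable uniformly elliptic tensors can share a constant times $n/\log^2n$ of their first $n$ eigenpairs. Ellipticity alone therefore does not give the bound of Theorem 1.

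**AI use and review status.** An AI system derived and wrote this note. The proofs use no numerical computation. They have not been refereed or formally verified.
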